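# Optimal convergence rate of stochastic gradient descent under Łojasiewicz conditions without a stability assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under global gradient domination with exponent $\beta>\frac12$, stochastic gradient descent converges at a polynomial rate, provided its iterates are assumed to stay bounded. In this paper, we ask which rate is possible when step sizes fixed in advance must ensure boundedness themselves. For coercive objectives with the least growth compatible with $\beta<1$, repeated warm-up gives the known almost sure rate with $n$ replaced by $\log n$. This holds from every initial condition and for polynomially growing or decaying noise. For $\beta=1$ and exponential growth, $n$ is replaced by the iterated logarithm $\log^*n$. For each objective in these classes, no deterministic Robbins–Monro sequence avoids this loss. At a nondegenerate minimizer with non-decaying noise we determine the optimal exponent. For regular radial objectives and Gaussian noise, every such sequence makes all moments of the iterates diverge.

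## 1 Introduction

Stochastic gradient descent (SGD) goes back to Robbins and Monro [1]. For nonconvex objectives its rate is often studied under the gradient domination property $|\nabla f|\ge\mu(f-f^*)^\beta$. Masiha, Kiyavash and Thiran [2, Theorem 2.1] and Węgrzyn [3, Lemma 4.9] observed that for $\beta>\frac12$ only constant functions combine this property with a globally Lipschitz gradient. Węgrzyn therefore takes the gradient to be locally Lipschitz and assumes that SGD almost surely never leaves a fixed compact set. He obtains polynomial rates, almost surely and in expectation, for noise of conditional variance $O(n^{2\sigma})$.

Additive Gaussian noise never satisfies that assumption, which raises a question. *What is the best rate when boundedness has to be secured by the step sizes alone?* We show that it is logarithmic or slower. With Gaussian noise of constant variance, the optimal almost sure rate is $(\log n)^{-1+o(1)}$ for $f(x)=|x|^2+|x|^4$. For the test function of [3] it is $(\log^*n)^{-1+o(1)}$. In both cases convergence in expectation is impossible.

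## 2 Literature review and classification of the results

Fatkhullin et al. [4] and Weissmann et al. [5] derived polynomial rates under global gradient domination and a globally Lipschitz gradient. For $\gamma_n=\Theta(n^{-\gamma})$ and iterates confined to a compact set, [3, Theorem 4.7] gives $f(X_n)-f^*=o(n^{-\rho})$ whenever
$$\rho<\min\Big\{2\gamma-2\sigma-1,\ \frac{1-\gamma}{2\beta-1}\Big\}.$$
Tadić [6] and Dereich and Kassing [7] work on the event that the iterates are bounded. The lower bounds of [2] are polynomial and concern globally smooth functions dominated on a sublevel set.

Superlinear gradients are known to destabilize particular step-size rules. Mattingly, Stuart and Higham [8] and Hutzenthaler, Jentzen and Kloeden [9] treat uniform steps, and Asi and Duchi [10] treat polynomially decaying steps. Patel and Berahas [11] construct objectives on which diminishing steps diverge. The usual remedies, such as expanding truncations [12] or proximal steps [10], change the algorithm. Alimisis, Islamov and Lucchi [13] show that a warm-up driven by the current loss is faster than a constant step.

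We keep the algorithm unchanged and optimize over all predetermined Robbins–Monro sequences, monotone or not. To our knowledge, the optimal rate for this problem has not been determined before. We borrow three ideas: weighing rare events against doubly exponential growth [9], localizing the descent inequality [11], and raising the step as the curvature falls [13]. Lemma 4.4 is a version of the supermartingale argument in [3, 5]. Table 1 gives a comparison, with terms defined in Section 3.

**Table 1.** Known and new results.

| Source | Setting | Step sizes | Result |
|---|---|---|---|
| [3] | iterates in a compact set | $\Theta(n^{-\gamma})$ | $o(n^{-\rho})$, a.s. and in $\mathbb E$ |
| [8–10] | superlinear drift | uniform or polynomial | divergence |
| Theorem 4.9 | type (P), type (E) | constructed | $o((\log n)^{-\rho})$, $o((\log^*n)^{-\rho})$ a.s. |
| Theorem 4.10 | (P), (E) or semialgebraic | all admissible | logarithmic loss unavoidable |
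| Theorem 4.11 | regular radial, Gaussian noise | all admissible | same loss, and $\mathbb Ef(X_n)\to\infty$ |
| Theorem 4.13 | (P) or (E), nondegenerate minimizer, $\sigma\ge0$ | all admissible | optimal exponent $1-2\sigma$ |

## 3 Mathematical background

The following holds throughout.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ has a locally Lipschitz gradient, and $f(x)\to\infty$ as $|x|\to\infty$. For some $\mu>0$ and $\beta\in(\frac12,1]$ we have $|\nabla f|\ge\mu(f-f^*)^\beta$ on $\mathbb R^d$, where $f^*=\min f$.

We normalize so that $f(0)=f^*=0$. Let $B_R$ be the closed ball of radius $R$ about $0$. Let $L_R$ be the maximum of $1$ and the Lipschitz constant of $\nabla f$ on $B_R$. Then $|\nabla f(x)|\le L_{|x|}|x|$, and the descent lemma gives
$$f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12L_R|z-x|^2,\qquad x,z\in B_R.\tag{3.1}$$
The letters $c,C$ denote positive constants that may change from line to line.

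Put $T_0=1$, $T_{k+1}=e^{T_k}$ and $\log^*n=\min\{k:T_k\ge n\}$. Define
$$q=\frac{\beta}{1-\beta}>1,\quad\lambda(n)=\frac{\log n}{\log q}\quad\text{if }\beta<1,\qquad\qquad\lambda(n)=\log^*n\quad\text{if }\beta=1.$$

**Definition 3.1.** The function $f$ is of *type (P)* if $\beta<1$ and $L_R=O(R^{q-1})$. It is of *type (E)* if $\beta=1$ and $\log L_R$ grows at most polynomially.

By Lemma 4.1, type (P) is the slowest growth of $L_R$ that the exponent $\beta$ allows. For $\beta=\frac12$ the same formula would describe a globally Lipschitz gradient.

**Definition 3.2.** A function of type (P) or (E) is *regular radial* if $\nabla f(x)=\kappa(|x|)x$, where $\kappa$ is positive and $C^1$ for large $r$, and $\chi(r)=r\kappa'(r)/\kappa(r)$ satisfies

- $\chi(r)\to q-1$ in type (P);
- $\chi(r)=\Theta(r^\zeta)$ for some $\zeta>0$ in type (E).

In both cases, for large $r\le r'$,
$$\chi(r)\ge c,\qquad\kappa(r)(1+\chi(r))\le C(r/r')^c\,\kappa(r')(1+\chi(r')).\tag{3.2}$$

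### 3.1 Stochastic gradient descent

On a filtered probability space, let
$$X_n=X_{n-1}+\gamma_n\big(-\nabla f(X_{n-1})+D_n\big),$$
where $X_0$ is any $\mathcal F_0$-measurable random vector. Fix $\sigma<\frac12$.

**Assumption 2.** The noise is adapted, $\mathbb E[D_n\mid\mathcal F_{n-1}]=0$, and $\mathbb E[|D_n|^2\mid\mathcal F_{n-1}]\le\sigma_n^2$ for a deterministic sequence $\sigma_n=\Theta(n^\sigma)$.

This includes zero noise. The noise is *Gaussian* if $D_n=s_nZ_n$, where $0<s_n=\Theta(n^\sigma)$ and the $Z_n$ are independent standard normal vectors, independent of $X_0$.

A deterministic sequence $\gamma_n\ge0$ is *admissible* if it satisfies the Robbins–Monro conditions
$$\gamma_n\to0,\qquad\sum\gamma_n=\infty,\qquad\sum\gamma_n^2n^{2\sigma}<\infty.$$
All step sizes below are admissible. In particular, $\sum\gamma_nD_n$ and $\sum\gamma_n^2|D_n|^2$ converge a.s.

An index $k$ is *effective* if $\gamma_k\ge k^{-2}$. The other steps have a finite sum. We list the effective indices as $k_1<k_2<\dots$ and write $m(n)$ for the number of them up to $n$. For $\gamma_n=n^{-\gamma}$ with $\gamma\le1$ we have $m(n)=n$.

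## 4 Main result

### 4.1 Auxiliary results

**Lemma 4.1.** *Let $|x|$ be large. If $\beta<1$, then $f(x)\ge c|x|^{q+1}$ and $|\nabla f(x)|\ge c|x|^q$. If $\beta=1$, then $f(x)$ and $|\nabla f(x)|$ are at least $e^{c|x|}$. In type (P), $f(x)=\Theta(|x|^{q+1})$ and $|\nabla f(x)|=\Theta(|x|^q)$.*

**Proof.** Follow $\dot z=-\nabla f(z)/|\nabla f(z)|$ from $x$ until $f(z)=1$. Along this curve $\frac d{dt}f\le-\mu f^\beta$, and the set $\{f\le1\}$ is bounded. Estimating the length of the curve gives
$$|x|-C\le\mu^{-1}\int_1^{f(x)}y^{-\beta}\,dy.$$
This bounds $f$ from below, and gradient domination then bounds $|\nabla f|$. The upper bounds follow from $|\nabla f(x)|\le L_{|x|}|x|$. ∎

**Lemma 4.2.** *Suppose $\{f\le y\}\subset B_R$, $L=L_{2R}$ and $\gamma_nL\le1$. On the event $\{f(X_{n-1})<y\}$,*
$$\mathbb E\big[\min\{f(X_n),y\}\mid\mathcal F_{n-1}\big]\le f(X_{n-1})-\tfrac12\gamma_n|\nabla f(X_{n-1})|^2+L\gamma_n^2\sigma_n^2.$$

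**Proof.** Let $Q(z)$ be the right side of (3.1) with $x=X_{n-1}$ and constant $L$. Then $Q\ge f$ on $B_{2R}$, so $Q>y$ on the boundary of this ball. The convex function $Q$ is minimal at $x-\nabla f(x)/L\in B_{2R}$, so $Q>y$ outside the ball too. Hence $\min\{f,y\}\le Q$ everywhere. Take the conditional expectation of $Q(X_n)$. ∎

The next lemma says that one gradient step cannot bring points of all sizes close to the minimizer at once.

**Lemma 4.3.** *Let $f$ be of type (P), of type (E), or semialgebraic. There is $c>0$ with the following property. For all large $R$ and all $h\ge0$ there is $s\le R$ such that every $x$ with $|x|=s$ satisfies*
$$|x-h\nabla f(x)|\ge cR\quad\text{if }\beta<1,\qquad|x-h\nabla f(x)|\ge R^c\quad\text{if }\beta=1.$$

**Proof.** *Type (P).* For large $|x|$ we have $c_1|x|^q\le|\nabla f(x)|\le c_2|x|^q$. If $hc_1R^{q-1}\ge2$, take $s=R$. Otherwise take $s=(c_1/(4c_2))^{1/(q-1)}R$, for which $h|\nabla f(x)|\le s/2$.

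*Type (E).* For large $|x|$ we have $e^{c_1|x|}\le|\nabla f(x)|\le\exp(|x|^A)$ with some $A\ge1$. If $he^{c_1R}\ge2R$, take $s=R$. Otherwise take $s=R^{1/(2A)}$, for which $h|\nabla f(x)|\le2R\exp(\sqrt R-c_1R)\le1$.

*Semialgebraic $f$.* Here $\beta<1$ by Lemma 4.1. We use semialgebraic choice, cell decomposition and Puiseux expansions [14]. The bounded semialgebraic function
$$\varepsilon(R)=\inf_{h\ge0}\ \sup_{1/2\le s\le1}\ \min_{|z|=s}\big|z-hR^{-1}\nabla f(Rz)\big|$$
has a limit as $R\to\infty$. It suffices to show that this limit is positive.

Suppose it is zero. Choose semialgebraic $h(R)$ and $z(R,s)$ with $|z|=s$ and $hR^{-1}\nabla f(Rz)=z+o(1)$, uniformly in $s$. Lemma 4.1 gives $0<h(R)=O(R^{1-q})$. Hence $1/h(R)\sim KR^a$ with $K,a>0$, and
$$\nabla f(Rz)=KR^{a+1}(z+o(1))\quad\text{uniformly in }s.$$
Put $g(R,s)=f(Rz(R,s))$. For fixed $s$, the map $z(\cdot,s)$ is bounded and semialgebraic, so $R\,\partial_Rz\to0$. Therefore $\partial_Rg\sim Ks^2R^{a+1}$ and
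$$g(R,s)\sim\frac{Ks^2}{a+2}R^{a+2}.$$

On the other hand, $z(R,\cdot)$ is $C^1$ outside boundedly many points, and these points converge as $R\to\infty$. Fix a nondegenerate interval $[s_1,s_2]\subset[\frac12,1]$ avoiding their limits. The curves $z(R,\cdot)$ have uniformly bounded length on it, since their coordinates have boundedly many intervals of monotonicity. As $\langle z,\partial_sz\rangle=s$, integration in $s$ gives
$$g(R,s_2)-g(R,s_1)\sim\frac{K(s_2^2-s_1^2)}2R^{a+2}.$$
The last two displays force $a=0$, a contradiction. ∎

### 4.2 Convergence lemmas

Fix $\gamma\in(\frac12,1)$ with $\gamma>\frac12+\sigma$. Let $b\in[\frac12,1]$ be such that each compact set admits $c>0$ with $|\nabla f|\ge cf^b$ on it. The choice $b=\beta$ is always possible. Put
$$\rho^*=\min\Big\{2\gamma-2\sigma-1,\ \frac{1-\gamma}{2b-1}\Big\},$$
omitting the second term if $b=\frac12$.

**Lemma 4.4.** *Let $\gamma_n\le n^{-\gamma}$, with equality for $N_j/2<n\le N_j$, where the $N_j$ are even and $N_{j+1}\ge2N_j$. Then for $0<\rho<\rho^*$, almost surely on $\{\sup_n|X_n|<\infty\}$,*
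$$\sup_{n\ge N_j}f(X_n)=o(N_j^{-\rho}).$$

**Proof.** Fix $y\in\mathbb N$ and put $U_n=f(X_n)\mathbf 1\{f(X_k)<y\text{ for all }k\le n\}$. By Lemma 4.2, for large $n$,
$$\mathbb E[U_n\mid\mathcal F_{n-1}]\le U_{n-1}-c\gamma_nU_{n-1}^{2b}+L\gamma_n^2\sigma_n^2.$$
Let $t_n=L\sum_{k>n}\gamma_k^2\sigma_k^2=O(n^{-\rho^*})$. Then $U_n+t_n$ is eventually a nonnegative supermartingale. By Jensen's inequality, its mean $w_n$ satisfies $w_n\le w_{n-1}-c\gamma_n(\mathbb EU_{n-1})^{2b}$.

If $\mathbb EU_k\le t_k$ for some $k\in[N_j/2,N_j]$, then $w_{N_j}\le2t_k$. Otherwise $w_n\le w_{n-1}-c\gamma_nw_{n-1}^{2b}$ throughout $(N_j/2,N_j]$. This gives $w_n^{1-2b}\ge w_{n-1}^{1-2b}+c\gamma_n$ if $b>\frac12$, and $w_n\le e^{-c\gamma_n}w_{n-1}$ if $b=\frac12$. In every case $w_{N_j}=O(N_j^{-\rho^*})$.

For $\rho<\rho'<\rho^*$, the maximal inequality yields
$$\mathbb P\Big(\sup_{n\ge N_j}U_n\ge N_j^{-\rho'}\Big)\le CN_j^{\rho'-\rho^*}.$$
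Apply the Borel–Cantelli lemma and take the union over $y$. ∎

**Lemma 4.5.** *Let $f$ be of type (P), and let $\gamma_n>0$ satisfy*
$$\limsup_n\frac{\gamma_{n+1}}{\gamma_n}\le1,\qquad\limsup_n\,q^{-n}\log\frac1{\gamma_n}=\infty.$$
*Then $\sup_n|X_n|<\infty$ a.s.*

**Proof.** Put $V=f^{2\beta-1}$, so that $V(y)=\Theta(|y|^{q-1})$ at infinity. We first find $V_0,\delta,\nu>0$ such that
$$V\big(y-h\nabla f(y-w)\big)\le V(y)\big(1-\nu hV(y)\big)\tag{4.1}$$
whenever $V(y)\ge V_0$, $|w|\le1$ and $0\le hV(y)\le\delta$.

For large $V_0$ we have $|\nabla f(y-w)-\nabla f(y)|\le C|y|^{q-1}\le\frac14|\nabla f(y)|$. For small $\delta$, the point $y'=y-h\nabla f(y-w)$ lies in $B_{2|y|}$, and $hL_{2|y|}\le\frac14$. Then (3.1) gives
$$f(y')\le f(y)-\tfrac12h|\nabla f(y)|^2\le f(y)\big(1-\tfrac12\mu^2hV(y)\big).$$
Raising this to the power $2\beta-1$ proves (4.1).

Almost surely $W_n=\sum_{k>n}\gamma_kD_k$ tends to zero. Fix such an outcome. The points $Y_n=X_n+W_n$ satisfy
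$$Y_n=Y_{n-1}-\gamma_n\nabla f(Y_{n-1}-W_{n-1}).$$
Put $a_n=\gamma_{n+1}V(Y_n)$. We claim that for large $n$,
$$a_{n-1}\le\delta\quad\Longrightarrow\quad a_n\le\delta\ \text{ and }\ V(Y_n)\le\max\{V(Y_{n-1}),2V_0\}.\tag{4.2}$$
If $V(Y_{n-1})<V_0$, this follows from $\gamma_n\to0$. Otherwise (4.1) gives $V(Y_n)\le V(Y_{n-1})$ and
$$a_n\le\frac{\gamma_{n+1}}{\gamma_n}\cdot\frac{a_{n-1}}{1+\nu a_{n-1}}\le\frac{\gamma_{n+1}}{\gamma_n}\cdot\frac\delta{1+\nu\delta}\le\delta.$$

Finally, $2+|Y_n|\le C(2+|Y_{n-1}|)^q$, so $\log(2+|Y_n|)=O(q^n)$ with a random constant. The second hypothesis then gives $\liminf a_n=0$. Thus (4.2) applies from some index on, and $V(Y_n)$ is bounded. ∎

### 4.3 Divergence lemmas

The lower bounds rest on the condition
$$\liminf_{n\to\infty}\frac{m(n)}{\lambda(n)}>1.\tag{4.3}$$

**Lemma 4.6.** *Assume (4.3), and fix $c\in(0,1)$, $r_0$ and $n_0$. There is $R^*$ with the following property. Let $(R_n)_{n\ge n_0}$ be a finite or infinite sequence with $R_{n_0}\ge R^*$. Suppose that whenever $R_{n-1}\ge r_0$,*
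$$R_n\ge\begin{cases}\max\{cR_{n-1},\ c\gamma_nR_{n-1}^q\}&\text{if }\beta<1,\\ \max\{R_{n-1}^c,\ \gamma_ne^{cR_{n-1}}-R_{n-1}\}&\text{if }\beta=1.\end{cases}$$
*Then every term satisfies $\log R_n\ge k_{m(n)+2}>n+1$.*

**Proof.** *Case $\beta<1$.* By (4.3), $q^{m(n)}\ge c'n^{1+\varepsilon}$ for some $c',\varepsilon>0$. Put $u_n=\log R_n$. As long as $R_{n-1}\ge r_0$,
$$u_n\ge q^{m(n)-m(n-1)}u_{n-1}-C\log(n+1).$$
We divide by $q^{m(n)}$, the usual escape-rate normalization of polynomial iteration, and sum:
$$q^{-m(n)}u_n\ge q^{-m(n_0)}u_{n_0}-C\sum_{k\ge1}q^{-m(k)}\log(k+1).$$
The series converges. By induction, a large $R^*$ therefore gives $R_n\ge r_0$ and $u_n\ge Kq^{m(n)}$, with $K$ as large as we wish. Since $q^i=q^{m(k_i)}\ge c'k_i$, the claim follows.

*Case $\beta=1$.* By (4.3), $k_i\le T_i$ for large $i$. Choose $j$ large, so that in particular $k_{i+2}\le T_{i+j}$ for all $i\ge0$. Put $v_n=\log\log R_n$ and $K=1+\log(1/c)$. Each step lowers $v_n$ by at most $K$.

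Suppose that $m(n')=i$ and $v_{n'}\ge4KT_{i+j}$. For large $R^*$ this holds at $n'=n_0$. Since $k_{i+1}\le T_{i+j}$, we get
$$v_n\ge3KT_{i+j}\qquad\text{for }n'\le n<k_{i+1}.$$
This implies both $R_n\ge r_0$ and the claim for these $n$. The number $R=R_{k_{i+1}-1}$ exceeds $k_{i+1}$, so $R_{k_{i+1}}\ge R^{-2}e^{cR}-R\ge e^{\sqrt R}$. Hence
$$v_{k_{i+1}}\ge\tfrac12\log R\ge\tfrac12T_{i+j+1}^3\ge4KT_{i+j+1},$$
and the induction continues with $n'=k_{i+1}$. ∎

For Gaussian noise we need a set of escaping trajectories of positive measure. Let $f$ be regular radial and the noise Gaussian, and put $\xi_n=\gamma_nD_n$. Choose $n_0$ with $\gamma_{n_0}>0$, so large that
$$G=\Big\{\sup_{n_0\le k<l}\Big|\sum_{k<i\le l}\xi_i\Big|\le1,\quad\sum_{i>n_0}|\xi_i|^2\le1\Big\}$$
has positive probability. Let $e_1$ be the first coordinate vector. By rotation invariance, $(|X_n|)_{n\ge n_0}$ has the law of the sequence
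$$r_{n_0}=|X_{n_0}|,\qquad r_n=|\psi_n(r_{n-1})e_1+\xi_n|,\qquad\psi_n(r)=|1-\gamma_n\kappa(r)|\,r.$$
The variable $t=\log r_{n_0}$ is independent of $(\xi_n)_{n>n_0}$. Since $X_{n_0}$ contains an independent nondegenerate Gaussian summand,
$$t\text{ has a density at least }\exp(-Ce^{2t})\text{ on }[0,\infty).\tag{4.4}$$

Fix a noise path in $G$, and regard $r_n$ as a function of $t\in A_{n_0}=[t_0,\infty)$. Fix $\delta>0$ and define the following recursively.

- For $t\in A_{n-1}$, put $a_n=\gamma_n\kappa(r_{n-1})$. Step $n$ is *large* for $t$ if $a_n\ge5$.
- The *cost* $\omega_n(t)$ equals $a_n(1+\chi(r_{n-1}))$ if $t\in A_{n-1}$ and the step is not large. Otherwise it is zero.
- $A_n$ is the set of $t\ge t_0$ with $\sum_{n_0<k\le n}\omega_k(t)\le\delta$.

For $t\in A_n$, let $K_n(t)$ be the number of large steps up to time $n$. We write $|S|$ for the Lebesgue measure of $S\subset\mathbb R$.

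**Lemma 4.7.** *Fix $p\in(1,q)$ in type (P), and $p=2$ in type (E). For small $\delta$ and all sufficiently large $t_0$, the following hold for every path in $G$ and every $n>n_0$.*

*(a) On $A_n$ we have $r_n\ge\frac12\max\{1,a_n\}\,r_{n-1}$ and $r_n\ge\frac12(\frac32)^{K_n}e^t$.*

*(b) On $A_n$,*
$$\partial_t\log r_n\ge\frac12\prod_{\substack{n_0<k\le n\\k\text{ large}}}(1-3\delta)\big(1+\chi(r_{k-1})\big),$$
*and every factor in the product is at least $p$.*

*(c) The function $r_n$ is strictly increasing on $A_n$.*

*(d) If $\partial_t\log r_{n-1}\ge M$ on a measurable set $S\subset A_{n-1}$, then $\int_S\omega_n\,dt\le C/M$, with $C$ depending only on $f$.*

**Proof.** For $s\ge2$ and $|\xi|\le1$,
$$0\le|se_1+\xi|-s-\langle\xi,e_1\rangle\le|\xi|^2,\qquad\partial_s|se_1+\xi|\ge1-2|\xi|^2/s^2.\tag{4.5}$$
We argue by induction on $n$. By (a), all earlier radii are at least $e^{t_0}/2$.

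*(a), (b).* Fix $t\in A_n$ and consider a run of consecutive steps $k+1,\dots,l\le n$ that are not large. At each of them $\psi_i=(1-a_i)r_{i-1}$ and $\psi_i'=1-\omega_i$. Also $\sum a_i\le\sum\omega_i\le\delta$. By (4.5) and the definition of $G$,
$$r_k-\delta(r_k+2)-1\le r_l\le r_k+2,\qquad\frac{\partial r_l}{\partial r_k}\ge1-\delta-Cr_k^{-2}.$$
So the whole run multiplies the radius by at least $\frac12$, and multiplies $\partial_t\log r$ by at least $1-2\delta$.

At a large step $i$ we have $\psi_i=(a_i-1)r_{i-1}$ and
$$\frac{r_{i-1}\psi_i'}{\psi_i}=1+\frac{a_i}{a_i-1}\chi(r_{i-1}).$$
Allowing for the noise by (4.5), the step multiplies the radius by at least $\max\{3,a_i/2\}$. It multiplies $\partial_t\log r$ by at least $(1-\delta)(1+\chi(r_{i-1}))$. Combining runs and large steps proves (a) and the product bound. The factors are at least $p$ by Definition 3.2.

*(c).* Take $t<t'$ in $A_n$, with radii $r<r'$ at time $n-1$. The function $\kappa$ is increasing, so there are three cases.

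- If the step is large for $t$, then $\psi_n$ increases on $[r,r']$.
- If it is large only for $t'$, then $\psi_n(r)\le r<r'\le\psi_n(r')$.
- If it is large for neither, then (3.2) gives $\gamma_n\kappa(1+\chi)\le C\delta<1$ on $[r,r']$, so $\psi_n$ again increases there.

By (4.5), adding the noise preserves the order.

*(d).* The map $r_{n-1}$ is injective on $S$ and $C^1$ near each point of $S$. We change variables and use $1+\chi\le C\chi$:
$$\int_S\omega_n\,dt\le\frac1M\int_{e^{t_0}/2}^\infty\mathbf 1_{\{\gamma_n\kappa<5\}}\gamma_n\kappa(1+\chi)\frac{dr}r\le\frac CM\int_{e^{t_0}/2}^\infty\mathbf 1_{\{\gamma_n\kappa<5\}}\gamma_n\kappa'\,dr\le\frac{5C}M.\qquad∎$$

The last lemma converts a shortage of effective steps into an error bound. It needs no symmetry.

**Lemma 4.8.** *Let the noise be Gaussian with $0\le\sigma<\frac12$, and let $n_i\to\infty$ be deterministic. Then*
$$\mathbb P\Big(\sup_n|X_n|<\infty\ \text{ and }\ m(n_i)^{1/2-\sigma}|X_{n_i}|\to0\Big)=0.$$

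**Proof.** Fix $R\in\mathbb N$ and put $L=L_R$. Define $\tilde X$ like $X$, but evaluate the gradient at the projection of the iterate onto $B_R$. The new drift is globally $L$-Lipschitz, and $\tilde X=X$ on $\{\sup_n|X_n|\le R\}$.

For large $n$, choose $l$ with $\frac1{8L}\le\sum_{l<k\le n}\gamma_k\le\frac1{4L}$. Then $l\to\infty$ with $n$. So the set $J$ of effective indices in $(l,n]$ eventually satisfies $\sum_J\gamma_k\ge\frac1{16L}$. By the Cauchy–Schwarz inequality and $\sigma\ge0$,
$$v_n^2:=\sum_{l<k\le n}\gamma_k^2s_k^2\ge\frac{(\sum_J\gamma_k)^2}{\sum_Js_k^{-2}}\ge c\,m(n)^{2\sigma-1}.$$

Replace $Z_k$ by $Z_k+\theta\gamma_ks_ke_1/v_n$ for $l<k\le n$. This translates the Gaussian vector by $\theta$ along a unit direction. The resulting changes $\Delta_k$ in the iterates satisfy
$$\max_{k\le n}|\Delta_k|\le|\theta|v_n+\tfrac14\max_{k\le n}|\Delta_k|,\qquad|\Delta_n-\theta v_ne_1|\le\tfrac14\max_{k\le n}|\Delta_k|.$$
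Hence $|\Delta_n|\ge\frac23|\theta|v_n$. On each line in this direction, the set where $|\tilde X_n|\le\varepsilon v_n$ thus has diameter at most $3\varepsilon$. So $\mathbb P(|\tilde X_n|\le\varepsilon v_n)\le3\varepsilon$.

By Fatou's lemma, $\mathbb P(|\tilde X_{n_i}|/v_{n_i}\to0)\le3\varepsilon$. Let $\varepsilon\to0$ and take the union over $R$. ∎

### 4.4 Convergence rate theorems

**Theorem 4.9.** *Let $\gamma$ and $\rho^*$ be as in Section 4.2. In each case below there is an admissible sequence $\gamma_n\le n^{-\gamma}$ such that*
$$f(X_n)-f^*=o\big(\ell(n)^{-\rho}\big)\quad\text{a.s.}$$
*for every $X_0$, every noise satisfying Assumption 2 and every $\rho<\rho^*$.*

*(i) $f$ is of type (P) and $\ell(n)=\log n$. The sequence depends only on $\beta$ and $\gamma$.*

*(ii) $f$ is of type (E) and $\ell(n)=\log^*n$.*

*(iii) $L_R$ grows at most polynomially and $\ell(n)=\log\log n$.*

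*(iv) $f$ is any function satisfying Assumption 1, and $\ell$ is a suitable deterministic sequence tending to infinity.*

*In (ii)–(iv) the sequence is nonincreasing. In (i) and (ii) it satisfies $\liminf m(n)/\lambda(n)\ge1$.*

**Proof.** Both constructions use $N_1=2$, integers $M_j\ge N_j$, and $N_{j+1}=2jM_j$. Both have $\gamma_n=n^{-\gamma}$ for $n\le2$ and for $M_j<n\le N_{j+1}$. It follows that $N_j\ge2^j$, that $m(N_j)\sim N_j$, and that the sequence is admissible. By Lemma 4.4, it suffices to prove almost sure boundedness and $\ell(N_{j+1})=O(N_j)$. The last assertion will follow from $\lambda(N_{j+1})\le(1+o(1))N_j$.

*Repeated warm-up, for (i).* Put
$$M_j=N_j+\lceil j^2q^{N_j}\rceil,\qquad\gamma_n=n^{-\gamma}\exp\Big(-\frac{\max\{M_j-n,0\}}j\Big)\quad(N_j<n\le N_{j+1}).\tag{4.6}$$
Then $\gamma_{n+1}\le e^{1/j}\gamma_n$ for $n>N_j$, and $\log(1/\gamma_{N_j+1})\ge jq^{N_j}-1$. Lemma 4.5 gives boundedness. Moreover $\lambda(N_{j+1})\sim N_j$.

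*Nonincreasing steps, for (ii)–(iv).* Let $H(R)=R(1+L_R)+1$, and write $H^{\circ k}$ for its $k$-th iterate. Put
$$R_j=H^{\circ(N_j+j)}(1),\qquad y_j=2^j\Big(1+\max_{B_{R_j}}f\Big).$$
Let $R_j'$ be the least radius with $\{f\le y_j\}\subset B_{R_j'}$, and let $\Lambda_j=L_{2R_j'}$. Let $M_j\ge N_j$ be the least integer with
$$\Lambda_jM_j^{-\gamma}\le1,\qquad\Lambda_j\sum_{n\ge1}\max\{n,M_j\}^{-2\gamma}n^{2\sigma}\le1.$$
The sum is bounded by a constant times a negative power of $M_j$, so $M_j\le N_j+C\Lambda_j^C$. Set $\gamma_n=\max\{n,M_j\}^{-\gamma}$ for $N_j<n\le N_{j+1}$.

Almost surely $\gamma_n|D_n|\le1$ for large $n$, and then $|X_n|\le H(|X_{n-1}|)$. Hence $|X_{N_j}|\le R_j$ for all large $j$. Let $\tau_j$ be the first $n\ge N_j$ with $f(X_n)\ge y_j$. Summing Lemma 4.2 up to $\tau_j$ gives
$$y_j\,\mathbb P\big(|X_{N_j}|\le R_j,\ \tau_j<\infty\big)\le\max_{B_{R_j}}f+C.$$
This probability is at most $C2^{-j}$, so the iterates are bounded a.s. Taking $\ell(n)=N_j$ on $(N_j,N_{j+1}]$ proves (iv).

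In case (iii), $\log R_j\le C^{N_j+j}$, and $R_j'\le Cy_j$ by Lemma 4.1. Thus $M_j$ is at most polynomial in $2^jR_j$, and $\log\log N_{j+1}=O(N_j)$.

In case (ii), $H(R)\le\exp(R^A)$ for large $R$ and some $A\ge1$. In the variable $z=2AR^A$, this bound reads $z\mapsto2Ae^{z/2}\le e^z$. So $R_j\le T_{N_j+j+C}$. Passing from $R_j$ to $N_{j+1}$ costs a bounded number of further exponentials. Hence $\log^*N_{j+1}\le N_j+j+C$. ∎

The next theorem shows that the count of effective steps in (i) and (ii) is optimal, including the constant $1$.

**Theorem 4.10.** *Let $f$ be of type (P), of type (E), or semialgebraic. If an admissible sequence satisfies (4.3), then there is an initial point from which the noise-free iterates satisfy $f(X_n)\to\infty$.*

**Proof.** Let $\Phi_n(x)$ be the $n$-th noise-free iterate from $x$. By Lemma 4.2, each open set $\{f<y\}$ is mapped into itself by all sufficiently late steps. So if $f(\Phi_n(x))\not\to\infty$, the maps $\Phi_n$ are uniformly bounded near $x$. Suppose this holds for every $x$. By compactness,
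$$R_n=\max_{|x|\le R_0}|\Phi_n(x)|$$
is then a bounded sequence for every $R_0$.

The set $\Phi_{n-1}(B_{R_0})$ is connected and contains $0$. It therefore meets every sphere about $0$ of radius at most $R_{n-1}$. For large $R_{n-1}$, Lemma 4.3 gives $R_n\ge cR_{n-1}$ if $\beta<1$, and $R_n\ge R_{n-1}^c$ if $\beta=1$. The outermost sphere gives
$$R_n\ge\gamma_n\min_{|x|=R_{n-1}}|\nabla f(x)|-R_{n-1}.$$
By Lemma 4.1, these inequalities imply the hypotheses of Lemma 4.6. For $\beta<1$ we use $R_n+R_{n-1}\le(1+1/c)R_n$ here. Thus $R_n\to\infty$ when $R_0$ is large, a contradiction. ∎

**Theorem 4.11.** *Let $f$ be regular radial, the noise Gaussian, the step sizes admissible and $X_0$ arbitrary.*

*(i) If (4.3) holds, then $\mathbb P(|X_n|\to\infty)>0$.*

*(ii) Whether or not (4.3) holds, $\mathbb E|X_n|^\alpha\to\infty$ for every $\alpha>0$. In particular $\mathbb Ef(X_n)\to\infty$.*

**Proof.** Fix a noise path in $G$, and put $A_\infty=\bigcap_nA_n$.

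*(i).* By Lemmas 4.1 and 4.7(a), on $A_n$ the sequence $r_{n_0},\dots,r_n$ satisfies the hypotheses of Lemma 4.6. For large $t_0$ we obtain
$$\log r_l\ge k_{m(l)+2}>l+1\qquad(n_0\le l\le n).\tag{4.7}$$
Every effective step $k\in(n_0,n]$ is then large, because $a_k\ge(\log r_{k-1})^{-2}\kappa(r_{k-1})\ge5$.

In type (P), take $p$ close to $q$. Then Lemma 4.7(b) and (4.3) give $\partial_t\log r_n\ge cp^{m(n)}\ge cn^{1+\varepsilon}$ on $A_n$, for some $\varepsilon>0$.

In type (E), let $n$ be large and let $k$ be the last effective index up to $n$. By (4.7), $\log r_{k-1}\ge k_{m(k)+1}>n$. Hence $\partial_t\log r_n\ge c\chi(r_{k-1})\ge ce^{\zeta n}$ on $A_n$.

In both types, Lemma 4.7(d) gives
$$\big|[t_0,\infty)\setminus A_\infty\big|\le\frac1\delta\sum_{n>n_0}\int\omega_n\,dt<\infty.$$
So $|A_\infty|>0$, and $r_n\to\infty$ on $A_\infty$ by (4.7). Fubini's theorem and (4.4) prove (i).

*(ii).* By (4.4) and Fatou's lemma, it suffices to show that for the fixed path
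$$I_n=\int_{t_0}^\infty r_n(t)^\alpha\exp(-Ce^{2t})\,dt\to\infty.$$
A step that is not large costs at least $c\gamma_n$, and $\sum\gamma_n=\infty$. Hence $K_n\to\infty$ on $A_\infty$, and so $r_n\to\infty$ there by Lemma 4.7(a). This settles the case $|A_\infty|>0$.

Assume now that $|A_\infty|=0$. For fixed $n$ and sufficiently large $t$, every nonzero step up to time $n$ is large, so $t\in A_n$. Put $J_i=[t_0+i,t_0+i+1]$, and let $i_n$ be the least integer $i\ge0$ with $|A_n\cap J_i|\ge\frac12$. Then $i_n$ is finite and $i_n\to\infty$. Split $A_n\cap J_{i_n}$ into a lower and an upper part of equal measure, and call the upper part $S_n$.

We show that points of $S_n$ have made many large steps. Let $M$ be a large constant. Choose $n_1$ and $t_1$ so that every $t\ge t_1$ has zero cost up to time $n_1$ and satisfies $\frac12p^{K_{n_1}}\ge M$. By Lemma 4.7(b),
$$\partial_t\log r_k\ge M\quad\text{on }A_k\cap[t_1,\infty),\qquad k\ge n_1.$$
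For large $n$, the set $E_n=[t_1,t_0+i_n)\setminus A_n$ has measure at least $i_n/3$.

Fix $t'\in S_n$. Let $n_1<k\le n$ and $t\in E_n\cap A_{k-1}$. The lower part of $A_n\cap J_{i_n}$ lies between $t$ and $t'$ and has measure at least $\frac14$. So Lemma 4.7(c) gives
$$\log r_{k-1}(t')-\log r_{k-1}(t)\ge M/4.$$
If step $k$ is not large for $t'$, then (3.2) yields $\omega_k(t)\le Ce^{-cM}\omega_k(t')\le\frac12\omega_k(t')$. Together these steps cost $t$ at most $\delta/2$.

The total cost of $t\in E_n$ exceeds $\delta$. So the steps that are large for $t'$ cost $t$ at least $\delta/2$. Integrating over $E_n$ and using Lemma 4.7(d), we obtain
$$\frac\delta2\cdot\frac{i_n}3\le K_n(t')\,\frac CM.$$
Fix $M$ so large that this implies $p^{K_n}\ge e^{3i_n}$ on $S_n$.

By Lemma 4.7(b) and (c), the subset of $S_n$ on which $\log r_n\le e^{3i_n}/16$ has measure at most $\frac18$. Since $|S_n|\ge\frac14$,
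$$I_n\ge\tfrac18\exp\Big(\frac\alpha{16}e^{3i_n}-C'e^{2i_n}\Big)\to\infty.\qquad∎$$

For step sizes that do not jump upwards, the classical divergence argument of [8–10] gives a lower bound without any symmetry.

**Theorem 4.12.** *Let $\beta<1$, let the noise be Gaussian, and suppose that $\sup_n|X_n|<\infty$ a.s.*

*(i) If $\gamma_{n+1}\le K\gamma_n$ for some $K\ge2$ and all $n$, then $\liminf m(n)/\lambda(n)\le1$.*

*(ii) If $(\gamma_n)$ is nonincreasing, then $\liminf m(n)/\log\log n\le1/\log q$.*

**Proof.** Fix $p\in(1,q)$, and suppose that $\gamma_n\ge\exp(-p^n)$ for all $n\ge n_0$. Enlarge $n_0$ if necessary, and let $B$ be large. With positive probability, $|X_{n_0}|\ge\exp(Bp^{n_0})$ and $\gamma_n|D_n|\le1$ for all $n>n_0$. On this event, induction gives
$$|X_n|\ge c\gamma_n|X_{n-1}|^q-|X_{n-1}|-1\ge|X_{n-1}|^p\ge\exp(Bp^n),$$
which contradicts boundedness.

Hence $\gamma_N<\exp(-p^N)$ for infinitely many $N$. Put $n=\lfloor p^N/(2\log K)\rfloor$ in case (i), and $n=\lfloor\exp(p^N/2)\rfloor$ in case (ii). For large $N$, all steps with index in $[N,n]$ are smaller than $n^{-2}$. So $m(n)\le N$. Let $p\uparrow q$. ∎

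**Theorem 4.13.** *Let $f$ be of type (P) or (E). Suppose that $0$ is its only minimizer, and that $f$ is $C^2$ near $0$ with positive definite Hessian. Let $0\le\sigma<\frac12$ and $\rho>0$. The following are equivalent.*

*(a) $\rho<1-2\sigma$.*

*(b) Some admissible sequence gives $f(X_n)-f^*=o(\lambda(n)^{-\rho})$ a.s., for every $X_0$ and every noise satisfying Assumption 2.*

*If $f$ is regular radial, they are also equivalent to:*

*(c) Some admissible sequence gives this almost sure rate for one $X_0$ and one Gaussian noise.*

*If $f$ is any such function of type (P) and only nonincreasing sequences are allowed, then (a), (b) and (c) are equivalent with $\log\log n$ in place of $\lambda(n)$.*

**Proof.** On compact sets, $|\nabla f|\ge cf^{1/2}$ and $f(x)\ge c|x|^2$. Given (a), choose $\gamma<1$ with $2\gamma-2\sigma-1>\rho$, and apply Theorem 4.9 with $b=\frac12$. This gives (b), which implies (c).

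Conversely, (b) rules out (4.3) by Theorem 4.10. For regular radial $f$, so does (c), by Theorem 4.11(i). In either case $m(n_i)\le2\lambda(n_i)$ along some sequence $n_i\to\infty$, and the rate holds for a Gaussian noise. If $\rho\ge1-2\sigma$, the iterates are then a.s. bounded and $m(n_i)^{1/2-\sigma}|X_{n_i}|\to0$. This contradicts Lemma 4.8.

For nonincreasing sequences, argue in the same way with Theorems 4.9(iii) and 4.12(ii). ∎

**Remark 4.14.** The lower bounds concern the error along a subsequence of times. They cannot hold at all times, since by Lemma 4.4 the sequence (4.6) attains the polynomial rate of [3] at the times $N_j$.

**Remark 4.15.** In the lower bound, nondegeneracy serves only to compare $f(X_n)$ with $|X_n|^2$. Without it, the same proof excludes the rate $|X_n|=o(\lambda(n)^{\sigma-1/2})$.

## 5 Examples

The time scales are too long to simulate, so we verify the hypotheses by hand.

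**A quartic.** Let $f(x)=|x|^2+|x|^4$ on $\mathbb R^d$. Here $\beta=\frac34$, $q=3$, $\kappa(r)=2+4r^2$ and $\chi(r)\to2$. So $f$ is regular radial of type (P). For Gaussian noise of constant variance, the attainable almost sure rates $o((\log n)^{-\rho})$ are exactly those with $\rho<1$. With nonincreasing steps, $\log n$ becomes $\log\log n$. In (4.6), the first two warm-up phases end at $M_1=11$ and $M_2=22+4\cdot3^{22}$.

**The test function of [3].** Let $f=e^h-1$ on $\mathbb R$, where
$$h(x)=\int_0^{|x|}t\,g(t)\,dt,\qquad g(t)=1+0.9\sin(10t).$$
Then $|f'(x)|\ge0.1|x|e^{h(x)}$ and $f(x)\le\min\{1,x^2\}e^{h(x)}$, so Assumption 1 holds with $\beta=1$. Also $\log L_R=O(R^2)$, $f''(0)=1$, and
$$\chi(r)=r^2g(r)+\frac{rg'(r)}{g(r)}\in\big[0.1r^2-90r,\ 1.9r^2+90r\big].$$
So $f$ is regular radial of type (E). With Gaussian noise and admissible steps $\Theta(n^{-\gamma})$, SGD diverges with positive probability. For $0\le\sigma<\frac12$, the attainable almost sure rates $o((\log^*n)^{-\rho})$ are exactly those with $\rho<1-2\sigma$. For scale, $\log^*n\le4$ for all $n\le10^{10^6}$. This is consistent with [3, Theorem 4.7], whose compactness hypothesis fails for this noise.

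## 6 Conclusions and future research

For coercive gradient dominated objectives, the step sizes alone can replace the stability assumption in the almost sure theory. The price is that $n$ becomes $\log n$ in type (P) and $\log^*n$ in type (E). In type (P), warm-up is exponentially better than any nonincreasing sequence. For regular radial objectives with Gaussian noise, no admissible sequence gives convergence in expectation.

These obstructions come from events that may have very small probability. They do not exclude polynomial rates with high probability, and they do not apply to steps that depend on the current iterate.

Several questions remain open. For polynomial objectives outside type (P), our upper and lower bounds leave a gap between $\log\log n$ and $\log n$. We have not determined the optimal exponent at degenerate minimizers or for decaying noise. Noncoercive objectives and momentum methods are also not treated.

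## References

[1] H. Robbins, S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22 (1951).

[2] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.

[3] P. Węgrzyn. Convergence rate of stochastic gradient descent under Łojasiewicz conditions and polynomially controlled noise. arXiv:2610.23386.

[4] I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. NeurIPS 2022, arXiv:2210.01748.

[5] S. Weissmann, S. Klein, W. Azizian, L. Döring. Almost sure convergence of stochastic gradient methods under gradient domination. *Trans. Mach. Learn. Res.* (2025).

[6] V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125 (2015).

[7] S. Dereich, S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

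[8] J. C. Mattingly, A. M. Stuart, D. J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.* 101 (2002).

[9] M. Hutzenthaler, A. Jentzen, P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A* 467 (2011).

[10] H. Asi, J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29 (2019).

[11] V. Patel, A. S. Berahas. Gradient descent in the absence of global Lipschitz continuity of the gradients. arXiv:2210.02418.

[12] H.-F. Chen, Y.-M. Zhu. Stochastic approximation procedures with randomly varying truncations. *Sci. Sinica Ser. A* 29 (1986).

[13] F. Alimisis, R. Islamov, A. Lucchi. Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.

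[14] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).
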